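# The Memory Cost of Dual Variables in Continual Learning: A Tight Pass–Memory Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual continual learning (Elenter et al., 2023) estimates the dual variables of no-forgetting constraints from a replay buffer and uses them to manage that buffer. Its error bound decays as the fourth root of the number of stored samples. We determine how far memory management can improve this bound. Consider $m$ past tasks, a bounded convex Lipschitz loss, a convex class of Rademacher capacity $d\ge m$, and a $\mu$-strongly concave dual function with a bounded maximizer. For each fixed number $p\le m/4$ of passes over the tasks, and all small $\mu$ and $\omega$, the worst-case memory needed to estimate the dual variables within Euclidean distance $\omega$ is

$$\Theta\!\left(\frac{d}{\mu^2}\Big(\omega^{-4}+m\,\omega^{-2/(1-2^{-p})}\Big)\right).$$

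The lower bound allows arbitrary sample selection and compression, and it holds for least squares. In one pass, a uniform random buffer is therefore optimal up to a constant. With more passes, the optimum is attained by applying the partition rule of Elenter et al. between passes. Estimating the dual-proportional partition itself to a small constant error costs $\Theta(d\mu^{-2}m^{2+1/(2^p-1)})$ when the total dual mass is bounded below. In one pass this is cubic in $m$, although memory $O(dm)$ suffices to learn without forgetting to constant accuracy.

## 1 Sensitivity Information Has a Memory Cost

A learner that must preserve its performance on earlier tasks faces one constraint per task. The dual variable of each constraint measures how much it impedes the current task. Elenter et al. (2023) estimate these variables from a replay buffer. They then use the estimates to divide the buffer among tasks and to choose which samples to keep.

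Their Theorem 1 supports this procedure with a deviation bound. When the parametrization is exact and the dual variables are bounded, the error $\omega$ satisfies $\omega^2=O(\zeta/\mu)$. Here $\mu$ is the curvature of the dual function, and $\zeta$ is the uniform convergence error of the task with the fewest samples. If $\zeta$ is of order $\sqrt{d/n}$ for $n$ samples, an even split of $B$ samples among $m$ tasks gives

$$\omega^2=O\Big(\mu^{-1}\sqrt{dm/B}\Big).\tag{1}$$

This bound takes no advantage of adaptive partitions or selected samples, so one might expect those techniques to improve it.

We prove that, in the worst case, no single-pass learner improves (1) by more than a constant factor (**Contribution 1**). This is the first case of a tight trade-off for learners that may revisit the tasks a fixed number of times. The trade-off is attained by repartitioning according to the dual variables (**Contribution 2**). We also determine the memory needed to find the ideal partition, which can greatly exceed the memory needed to learn the tasks (**Contribution 3**).

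Let $\mathfrak D_1,\dots,\mathfrak D_m$ be the past tasks, and let $\mathfrak D_0$ be the current task, which arrives last. With $L_k(\phi)=\mathbb E_{\mathfrak D_k}[\ell(\phi(x),y)]$, the learning problem is

$$P(\epsilon)=\min_{\phi\in\mathcal F}L_0(\phi)\quad\text{s.t.}\quad L_k(\phi)\le\epsilon_k,\qquad k=1,\dots,m.\tag{P}$$

We ask three questions. (i) How much must be remembered to estimate the dual variables of (P)? (ii) What is gained by revisiting the tasks? (iii) How much memory does it take to decide how memory should be divided?

Section 2 defines the model and Section 3 answers these questions. Section 4 describes the lower bound. Related work and all proofs are in the Appendix.

## 2 Dual Estimation with Bounded Memory

We work directly with the convex class $\mathcal F$, so the lower bound owes nothing to parametrization error.

**Assumption 1.** The class $\mathcal F$ is a convex set of functions $\mathcal X\to[-1,1]$, compact in the uniform norm. On $[-1,1]$, each $\ell(\cdot,y)$ is convex, $1$-Lipschitz and $[0,1]$-valued. For some $d\ge m$ and all finite sequences of inputs $x_j$ and weights $b_j$,

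$$\mathbb E\sup_{\phi\in\mathcal F}\sum_j\xi_jb_j\phi(x_j)\le\sqrt d\,\|b\|_2,\tag{2}$$

where the $\xi_j$ are independent uniform signs.

We call $d$ the capacity. Equal weights in (2) give Rademacher complexity at most $\sqrt{d/n}$. The condition holds for linear or kernel predictors of norm at most $\sqrt d$ with features of norm at most one. It also holds for any $[-1,1]$-valued class of linear dimension $d$. In the latter case, $d\ge m$ is automatic whenever the constraint gradients are linearly independent.

The dual function of (P) is

$$g(\lambda)=\min_{\phi\in\mathcal F}\Big\{L_0(\phi)+\sum_{k=1}^m\lambda_k\big(L_k(\phi)-\epsilon_k\big)\Big\}.$$

**Assumption 2.** Problem (P) is strictly feasible. The function $g$ is $\mu$-strongly concave on $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le1\}$. It has a unique maximizer $\lambda^\star$ over $\mathbb R^m_+$, and $\lambda^\star\in\Lambda$.

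An instance satisfying both assumptions is *admissible*. For such an instance, $P$ is differentiable at $\epsilon$ with gradient $-\lambda^\star$. Hence $\|\hat\lambda-\lambda^\star\|_2\le\omega$ is equivalent to the sensitivity guarantee proved by Elenter et al. (2023):

$$P(\epsilon+u)-P(\epsilon)\ge-\langle\hat\lambda,u\rangle-\omega\|u\|_2\qquad\text{for all }u.$$

**Definition 1.** A *$p$-pass learner with memory $B$* visits the sequence $\mathfrak D_1,\dots,\mathfrak D_m,\mathfrak D_0$ a total of $p$ times and answers during its last visit. It knows $\mathcal F$, $\ell$, $\epsilon$ and its position in the sequence, and it has free access to a random string. During a visit, it knows the visited distribution exactly and has unlimited computation. Between visits it retains only:

- a multiset of at most $B$ samples, each tagged with the task during which it was inserted;
- a string of $B$ bits.

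During a visit it may delete samples, insert any pairs in $\mathcal X\times\mathcal Y$, and rewrite the string.

Ordinary continual learning is the case $p=1$. The definition covers adaptive partitions, dual-based selection and synthetic samples. Any model weights or statistics carried between tasks count toward the bits.

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $p$.

## 3 The Pass–Memory Trade-off

Define

$$\theta_p=\frac{2}{1-2^{-p}},\qquad \mathsf M_p(r)=\frac d{\mu^2}\big(r^{-4}+m\,r^{-\theta_p}\big).$$

The exponents $\theta_p$ are $4,\ 8/3,\ 16/7,\dots$, and they decrease to $2$.

> **Theorem 1.** For every $p\ge1$ there is $c_p>0$ such that the following holds whenever $d\ge m\ge4p$ and $0<\mu,\omega\le c_p$. The least memory with which a $p$-pass learner can guarantee $\|\hat\lambda-\lambda^\star\|_2\le\omega$, with probability at least $2/3$ on every admissible instance, is $\asymp\mathsf M_p(\omega)$.
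>
> The lower bound holds even if only $\|\hat\lambda-\lambda^\star\|_\infty\le\omega$ is required, the loss is $(\hat y-y)^2/4$, and all tasks share a known input distribution.

For $p=1$, the memory is of order $dm/(\mu^2\omega^4)$, which is (1) solved for $B$. Thus (1) has the optimal dependence on each of $d$, $m$, $\mu$ and $B$.

The hard instances have smooth, strongly convex risks and linearly independent constraint gradients. These are the conditions that Elenter et al. use to obtain dual curvature, so imposing them does not improve the rate. The instances are linear models of norm at most $\sqrt d$ in a dimension much larger than $d$. The lower bound therefore concerns capacity in the sense of (2). It makes no claim about classes whose linear dimension is $d$.

### 3.1 Repartitioning Between Passes Is Optimal

Write $\pi(\lambda)=\lambda/\|\lambda\|_1$, and let $\pi(0)$ be uniform. The algorithm below uses the partition rule of Elenter et al. with their choice $\alpha=1/2$: half of the buffer follows the dual variables, and half is spread evenly.

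**Algorithm 1 (Repeated dual partitioning).** Given an integer $N$, set $\lambda^{(0)}=0$. In pass $i=1,\dots,p$:

1. Empty the buffer and set $n_k=\lceil N(\pi_k(\lambda^{(i-1)})+1/m)\rceil$ for $k\ge1$.
2. Store $n_k$ fresh independent samples from each past task $k$. Draw $n_0=N$ samples from the current task.
3. Form the dual function $\hat g$ of the empirical risks $\hat L_0,\dots,\hat L_m$, and choose $\lambda^{(i)}\in\arg\max_\Lambda\hat g$.

**Proposition 1.** On an admissible instance with $\mu\le1$ and $N\ge dm/\mu^2$, Algorithm 1 uses memory at most $4N$. With probability at least $2/3$,

$$\|\lambda^{(p)}-\lambda^\star\|_2^2\lesssim\Big(\frac d{\mu^2N}\Big)^{1/2}+\Big(\frac{dm}{\mu^2N}\Big)^{1-2^{-p}}.$$

The first term is the sampling error of a correctly partitioned buffer. The second is the price of not knowing the partition in advance. In the range of Theorem 1, a second pass reduces the required memory by a factor of order $\min\{m,\omega^{-4/3}\}$, and no other use of that pass does better in the worst case.

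### 3.2 Finding the Partition Is Harder Than Learning

The ideal dual-proportional partition is $\pi(\lambda^\star)$. The natural error of an estimate is its $\ell_1$ distance from this vector, which is twice the fraction of misallocated slots.

**Theorem 2.** In the parameter range of Theorem 1, consider admissible instances with $\|\lambda^\star\|_1\ge1/4$. The least memory with which a $p$-pass learner can guarantee $\|\hat\pi-\pi(\lambda^\star)\|_1\le\omega$, with probability at least $2/3$ on every such instance, is $\asymp\mathsf M_p(\omega/\sqrt m)$.

In comparison, one pass with memory $O(dm/\varepsilon^2)$ yields a predictor that is $\varepsilon$-optimal for (P) and violates each constraint by at most $\varepsilon$ (Appendix A.2). For fixed small curvature and accuracy, the costs are as follows.

| Goal | One pass | Two passes | $p$ passes |
|---|---|---|---|
| Solve (P) | $O(dm)$ | $O(dm)$ | $O(dm)$ |
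| Find $\pi(\lambda^\star)$ | $\Theta(dm^3)$ | $\Theta(dm^{7/3})$ | $\Theta(dm^{2+1/(2^p-1)})$ |

## 4 Dual Variables Can Chase Pointers

We first describe the idea informally. The labels of each task encode a long random word. A predictor of norm $\sqrt d$ can reproduce a word of length about $d/\gamma^2$ at amplitude $\gamma$. If the task has dual variable $w$, doing so lowers the Lagrangian by about $w\gamma$.

We design $\mathcal F$ so that reproducing a word forces the predictor to harm another task, whose index is determined by that word. The harmed task then acquires a dual variable $w'$. At constant curvature this costs about $(w')^2$, so $w'$ can be as large as about $\sqrt{w\gamma}$. Repeating the step gives a cascade of dual variables of orders

$$1,\quad\gamma^{1/2},\quad\gamma^{3/4},\quad\dots,\quad\gamma^{1-2^{-p}}.$$

Each task in the cascade points to an earlier one. A learner with little memory can follow only one pointer per pass, so it misses the last dual variable.

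### 4.1 The Pointer Problem

Let $G$ be a power of two, let $D\ge\max\{100p,\log_2G\}$ be an integer, and put $D_i=8^{p-i}D$. Identify the field $\mathbb F_{2^{D_i}}$ linearly with $\{0,1\}^{D_i}$.

Level $i\in\{1,\dots,p\}$ has a set $\mathcal G_i$ of $G$ addresses. Each $k\in\mathcal G_i$ holds a word $a_k\in\mathbb F_{2^{D_i}}$. A *pointer into level $i$* is a pair $(k,h)\in\mathcal G_i\times\mathbb F_{2^{D_i}}$, identified with a string of $\log_2G+D_i$ bits. A pointer into level $p+1$ is a single bit.

For $b\in\mathbb F_{2^{D_i}}$, let $[b]$ be the pointer into level $i+1$ formed by the leading bits of $b$. It uses at most $D_i/4$ bits. Starting from a pointer $z_0$ into level $1$, define

$$z_{i-1}=(k_i,h_i),\qquad z_i=[h_ia_{k_i}],\qquad i=1,\dots,p.\tag{3}$$

**Proposition 2.** Let $z_0$ and all words be independent and uniform. Player $0$ holds $z_0$, and player $i\ge1$ holds the words of level $i$. In each of $p$ rounds, the players broadcast deterministic messages in the order $p,p-1,\dots,0$. Suppose that, given the preceding transcript, each message of a player $i\ge1$ has at most $2^I$ possible values, where $I\le GD/(40p^2)$. Then every function of the transcript equals $z_p$ with probability less than $2/3$.

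### 4.2 From Pointers to Tasks

**Proposition 3.** For every $p$ there is $c>0$ with the following property. Let $d\ge m\ge4p$ and $0<\mu\le c$. Let $1\le s\le m/4$ be an integer, and let $0<r\le c/\sqrt s$. There are two choices of parameters for the pointer problem,

$$\text{cascade: }\ G\asymp m,\ \ D\asymp d\mu^{-2}r^{-\theta_p};\qquad\qquad\text{flat: }\ G=1,\ \ D\asymp d\mu^{-2}r^{-4}.$$

For each choice, one can fix a domain with $|\mathcal X|\lesssim D$, an input distribution, a class $\mathcal F$ and tolerances $\epsilon$, so that every input of the pointer problem defines an admissible least-squares instance with labels $\pm1$. These instances have the following properties.

1. The sequence consists of some fixed tasks, then tasks indexed by $\mathcal G_p,\dots,\mathcal G_1$ in that order, and then the current task. Task $k\in\mathcal G_i$ depends only on $a_k$. The current task depends only on $z_0$.
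2. The fixed tasks include two fixed disjoint sets $O_0,O_1$ of size $s$. The vector $\lambda^\star$ equals $r/\sqrt s$ on $O_{z_p}$ and vanishes on $O_{1-z_p}$.
3. We have $1/4\le\|\lambda^\star\|_1\le3/4$, and the constraint gradients are linearly independent at the solution.

The two choices give the two terms of $\mathsf M_p$.

## 5 Conclusion

Under Assumptions 1 and 2, the fourth-root guarantee of primal-dual continual learning is the best possible in one pass, however memory is managed. Dual-based partitioning gives a worst-case gain once tasks can be revisited, and it is then optimal for every fixed number of passes. These are worst-case statements, and they are compatible with single-pass gains on particular benchmarks. We have not determined the trade-off when $d<m$, when the linear dimension is restricted, or when $p$ grows with the other parameters.

## References

- Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer.
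- Chen, X., Papadimitriou, C. and Peng, B. (2022). Memory bounds for continual learning. arXiv:2204.10830.
- Dziembowski, S. and Pietrzak, K. (2007). Intrusion-resilient secret sharing. *FOCS*.
- Elenter, J., NaderiAlizadeh, N., Javidi, T. and Ribeiro, A. (2023). Primal dual continual learning: Balancing stability and plasticity through adaptive memory allocation. arXiv:2310.00154.
- Elenter, J., Chamon, L. F. O. and Ribeiro, A. (2024). Near-optimal solutions of constrained learning problems. arXiv:2403.11844.
- Gao, Y., Ng, M. K., Mahoney, M. W. and Na, S. (2025). Online inference of constrained optimization: Primal-dual optimality and sequential quadratic programming. arXiv:2512.08948.
- Guha, S. and McGregor, A. (2009). Stream order and order statistics: Quantile estimation in random-order streams. *SIAM J. Comput.*
- Impagliazzo, R., Levin, L. and Luby, M. (1989). Pseudo-random generation from one-way functions. *STOC*.
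- *Information Required to Preserve Past Learning*. Preprint, arXiv:2612.50215.
- Le, T. Q., Nguyen, A. T. and Nguyen, V. A. (2026). Provably data-driven Lagrangian relaxation for mixed integer linear programming. arXiv:2605.19052.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Neyman, J. (1934). On the two different aspects of the representative method. *J. Royal Statist. Soc.*
- Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Comput.*
- Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Ann. Statist.*
- Rahimi, H. S., Pougkakiotis, S. and Kalogerias, D. (2026). Constrained learning with universally learnable concept classes. arXiv:2608.08414.
- Rao, A. and Yehudayoff, A. (2020). *Communication Complexity and Applications*. Cambridge University Press.

## A Appendix

### A.1 Related Work

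The closest upper bound is Theorem 1 of Elenter et al. (2023). Related bounds treat parametrization error (Elenter et al., 2024) and uniform convergence of the dual function on kernel balls (Rahimi et al., 2026). The passage from a value error to a square-root error in the optimizer is classical (Bonnans and Shapiro, 2000). Gao et al. (2025) study the asymptotic minimax optimality of primal-dual estimates in regular problems. Le et al. (2026) prove sample lower bounds for the excess risk of learned multipliers in integer programming. These results concern random samples, whereas our learner sees each distribution and decides what to remember.

The closest memory lower bounds are due to Chen et al. (2022), from whom we take the multi-pass view of continual learning. They study realizable classification with $m$ tasks, VC dimension $d$, $b$-bit examples and error $\varepsilon$. They prove that one pass needs $\Omega(mdb/\varepsilon)$ bits. They also combine pointer chasing with error-correcting codes to obtain a multi-pass bound for proper learners, and we borrow that combination. The preprint arXiv:2612.50215 gives further memory bounds for preserving past tasks. Our target is the dual vector of a well-conditioned convex problem. The new ingredient is the cascade of dual variables, which yields a different tight exponent for each number of passes.

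Proposition 2 adapts the pointer-chasing argument of Nisan and Wigderson (1993); see Guha and McGregor (2009) for many players and Rao and Yehudayoff (2020) for the information-theoretic presentation. Using each extracted string as the next seed follows Dziembowski and Pietrzak (2007). Lemma 1 is a form of the leftover hash lemma (Impagliazzo et al., 1989). Allocating samples in proportion to weights is classical in stratified sampling (Neyman, 1934). Exponents involving $2^{-p}$ arise from a similar square-root recursion in batched bandits (Perchet et al., 2016).

### A.2 Proof of Proposition 1

The buffer holds at most $2N+m$ samples. The allocation can be written in unary with at most $2N+2m$ bits. Since $N\ge m$, memory $4N$ suffices.

Fix a pass $i$ and condition on the earlier passes. Put $\bar\lambda=\lambda^{(i-1)}$ and $\Delta_k=\hat L_k-L_k$. For $u\in\mathbb R^{m+1}$, define

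$$Z_u=\sup_{\phi\in\mathcal F}\sum_{k=0}^mu_k\Delta_k(\phi),\qquad V_u=\sum_{k=0}^m\frac{u_k^2}{n_k}.$$

The contraction principle (Ledoux and Talagrand, 1991) states that $\mathbb E\sup_\phi\sum_j\xi_j\varphi_j(\phi(x_j))\le\mathbb E\sup_\phi\sum_j\xi_jb_j\phi(x_j)$ when each $\varphi_j$ is $b_j$-Lipschitz. Together with symmetrization and (2), it gives $\mathbb EZ_u\le2\sqrt{dV_u}$. Changing one sample of task $k$ changes $Z_u$ by at most $|u_k|/n_k$. McDiarmid's inequality therefore gives

$$\Pr\big[Z_u>(2\sqrt d+t)\sqrt{V_u}\big]\le e^{-2t^2}.$$

Take $t=\sqrt{m+p+1}\lesssim\sqrt d$ and apply this to two sets of vectors:

- $u=\pm(1,\bar\lambda)$. Here $V_u\le2/N$, because $n_k\ge N\bar\lambda_k$.
- $u=(0,u')$, with $u'$ in a $1/2$-net of the unit sphere of size at most $5^m$. Here $V_u\le m/N$.

The failure probability over all passes is at most $p(2+5^m)e^{-2t^2}<1/3$. Outside this event, every pass satisfies

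$$X:=\sup_\phi\Big|\Delta_0(\phi)+\sum_{k\ge1}\bar\lambda_k\Delta_k(\phi)\Big|\lesssim\sqrt{\frac dN},\qquad Y:=\sup_\phi\big\|(\Delta_k(\phi))_{k\ge1}\big\|_2\lesssim\sqrt{\frac{dm}N}.\tag{4}$$

It follows that $|\hat g(\lambda)-g(\lambda)|\le X+Y\|\lambda-\bar\lambda\|_2$. Write $E_i=\|\lambda^{(i)}-\lambda^\star\|_2$. Strong concavity and $\hat g(\lambda^{(i)})\ge\hat g(\lambda^\star)$ imply

$$\frac\mu2E_i^2\le g(\lambda^\star)-g(\lambda^{(i)})\le2X+Y(2E_{i-1}+E_i).$$

Set $x=\sqrt{d/(\mu^2N)}$ and $y=\sqrt m\,x\le1$. Using $YE_i\le\mu E_i^2/4+Y^2/\mu$, we obtain

$$E_i^2\lesssim x+yE_{i-1}+y^2.$$

We claim that $E_i^2\lesssim x+y^{2(1-2^{-i})}$. This holds for $i=0$ because $E_0\le1$. If it holds for $i-1$, then

$$yE_{i-1}\lesssim y\sqrt x+y^{2-2^{1-i}}\le x+y^2+y^{2(1-2^{-i})}.$$

Since $y\le1$, the claim holds for $i$. The case $i=p$ is the proposition. ∎

For the comparison in Section 3.2, note that (4) uses neither the curvature nor the lower bound on $N$. In the first pass, a suitable $N\asymp dm/\varepsilon^2$ makes every $|\Delta_k|$ at most $\varepsilon/2$ on $\mathcal F$. Minimizing $\hat L_0$ subject to $\hat L_k\le\epsilon_k+\varepsilon/2$ then gives $L_0\le P(\epsilon)+\varepsilon$ and $L_k\le\epsilon_k+\varepsilon$.

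### A.3 Proof of Proposition 2

Entropies are measured in bits, and distances between distributions are in total variation.

**Lemma 1.** Let $a\in\mathbb F_{2^n}$ be random with entropy $n-\Delta$, and let $l\le n/4$. On average over a uniform $h\in\mathbb F_{2^n}$, the law of the first $l$ bits of $ha$ is within $2(\Delta+1)/n+2^{-n/8}$ of uniform.

*Proof.* Call a value heavy if its probability exceeds $2^{-n/2}$, and let $\eta$ be the total heavy mass. There are at most $2^{n/2}$ heavy values. Hence $n-\Delta\le1+\eta n/2+(1-\eta)n$, which gives $\eta\le2(\Delta+1)/n$.

Let $q$ be the law of $a$ restricted to the other values, without normalization. Let $q_h$ be its image under the hash, and let $\mathsf u$ be uniform on $l$ bits. Two distinct values collide with probability exactly $2^{-l}$ over $h$. Therefore

$$\mathbb E_h\|q_h-(1-\eta)\mathsf u\|_2^2\le\sum_aq(a)^2\le2^{-n/2}.$$

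By Cauchy–Schwarz, the expected $\ell_1$ distance is at most $2^{l/2-n/4}\le2^{-n/8}$. The heavy values add at most $\eta$ in total variation. ∎

Each message depends only on its speaker's input and the earlier messages. Thus the inputs consistent with a transcript prefix form a product set, on which the conditional law is uniform. A player's factor changes only when that player speaks.

For $i\ge1$, let $R_i$ be player $i$'s factor just after its message in round $i$. Each of its messages splits the current factor into at most $2^I$ parts, and so reduces the logarithm of its size by at most $I$ in expectation. Hence

$$\mathbb E\big[GD_i-\log_2|R_i|\big]\le pI.\tag{5}$$

For a pointer $z=(k,h)$ into level $i$, let $\Phi_i(R,z)\in[0,1]$ be the distance from uniform of $[ha_k]$ when the table of level $i$ is uniform on $R$. By subadditivity of entropy, the entropy deficits of the $G$ words sum to at most $GD_i-\log_2|R|$. So if $z$ is a uniform pointer independent of $R_i$, Lemma 1 and (5) give

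$$\mathbb E\,\Phi_i(R_i,z)\le\varrho:=\frac{2(pI/G+1)}D+2^{-D/8}.$$

Put $\delta_i=\mathbb E\,\Phi_i(R_i,z_{i-1})$. The set $R_1$ is determined before player $0$ first speaks, so $\delta_1\le\varrho$.

For $i\ge2$, condition on $z_0,\dots,z_{i-2}$ and on the transcript through player $i$'s message in round $i$. This determines $R_i$. At that moment player $i-1$ has spoken exactly $i-1$ times. The conditioned pointers depend only on the inputs of players $0,\dots,i-2$, so the table of level $i-1$ is still uniform on $R_{i-1}$. The conditional law of $z_{i-1}$ is therefore at distance $\Phi_{i-1}(R_{i-1},z_{i-2})$ from uniform. Replacing $z_{i-1}$ by a uniform pointer yields $\delta_i\le\delta_{i-1}+\varrho$.

Finally, given the whole transcript and $z_0,\dots,z_{p-1}$, the table of level $p$ is uniform on $R_p$. Any guess of the bit $z_p$ thus succeeds with probability at most

$$\tfrac12+\delta_p\le\tfrac12+p\varrho\le\tfrac12+\tfrac1{20}+\tfrac1{50}+p2^{-12p}<\tfrac23.\qquad∎$$

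### A.4 Proof of Proposition 3

**Parameters.** In the cascade case, let $G$ be the largest power of two not exceeding $m/(2p)$. Set

$$w_i=\kappa(4\kappa)^{-2^{1-i}}\quad(1\le i\le p+1),\qquad\gamma=24p\kappa,$$

where $\kappa$ is chosen so that $w_{p+1}=r$. Then $w_1=1/4$, $w_{i+1}^2=\kappa w_i$ and $\gamma\asymp r^{\theta_p/2}$. For small $r$, the $w_i$ are decreasing.

In the flat case, let $G=1$, $w_1=\dots=w_p=1/(4p)$ and $\gamma=32pr^2$.

In both cases, set

$$w_0=1,\qquad\tau^2=8(p+3)\mu,\qquad D=\Big\lfloor\frac{d}{24(p+1)8^{p-1}\tau^4\gamma^2}\Big\rfloor.$$

As $r\to0$, we have $\gamma\to0$ and $w_i/\gamma\to\infty$. In the cascade case, also $w_i\to0$ for $i\ge2$. A sufficiently small $c=c(p)$ therefore ensures

$$4\gamma\le w_i\le\tfrac14\ \ (1\le i\le p),\quad\tfrac14\le\sum_{i=1}^pw_i\le\tfrac12,\quad r\sqrt s\le\tfrac14,\quad\tau^2\le\tfrac18,\quad D\ge100pd.\tag{6}$$

In particular, $D$ has the stated order and meets the requirements of Section 4.1. Since $pG+2s\le m$, the sets $O_0,O_1,\mathcal G_p,\dots,\mathcal G_1$ can be placed as stated.

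**Domain.** The domain has $p+3$ blocks, $U,S,C_0,\dots,C_p$. Blocks $U$ and $S$ each have $H$ points, where $H$ is a power of two with $m+1\le H\le2m$. Each $C_i$ has $12D_1$ points. Thus $|\mathcal X|\lesssim D$. Every task draws a uniform block and then a uniform point in that block.

Let $\langle\phi,\phi'\rangle$ be the sum over blocks of the block average of $\phi\phi'$, and let $\|\cdot\|$ be the associated norm. Using rows of a Hadamard matrix, choose orthogonal $\pm\tau$-valued functions $e_0,\dots,e_m$ on $U$ and $e'_1,\dots,e'_m$ on $S$. Extend them by zero. Each has squared norm $\tau^2$.

Put $n=2D_1$. Choose $2^n$ codewords in $\{\pm1\}^{6n}$ whose pairwise normalized inner products are at most $1/2$. A greedy choice succeeds, because by Hoeffding's inequality each codeword excludes a fraction at most $e^{-6n/8}<2^{-n}$ of the cube. For a string $a$, padded to $n$ bits, let $c_i(a)$ be its codeword placed on $C_i$ and extended by zero.

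**Tasks.** Labels are $\pm1$, with conditional mean $f_k$ in task $k$, where

$$f_0=e_0-e'_{k_1}+c_0(z_0),\qquad f_k=\begin{cases}e_k+e'_k+c_i(a_k),&k\in\mathcal G_i,\\ e_k+e'_k,&k\text{ a fixed task}.\end{cases}$$

These functions are bounded by one. The address $k_1$ is part of $z_0$, so property 1 holds. With $\beta=1/(4(p+3))$, the risks are

$$L_k(\phi)=\tfrac14+\beta\big(\|\phi\|^2-2\langle\phi,f_k\rangle\big).\tag{7}$$

**Class and tolerances.** A *path* is any tuple $v=(v_0,\dots,v_p)$ in which $v_0$ is a pointer into level $1$ and $v_i\in\mathbb F_{2^{D_i}}$ for $i\ge1$. Run (3) from $v_0$, using $v_i$ in place of $a_{k_i}$. This defines addresses $k_i(v)$ and a final bit $o(v)$. The address $k_i(v)$ depends only on $v_0,\dots,v_{i-1}$.

Let $W=1+\sum_{i=1}^pw_i+r\sqrt s$, so that $5/4\le W\le7/4$. Writing $\mathbf 1$ for indicator vectors in $\mathbb R^m$, define

$$\lambda(v)=\sum_{i=1}^pw_i\mathbf 1_{k_i(v)}+\frac r{\sqrt s}\mathbf 1_{O_{o(v)}},\qquad\sigma(v)=\frac{\lambda(v)}W+2\gamma\sum_{i=1}^p\mathbf 1_{k_i(v)},$$

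$$\psi_v=-\sum_{k=1}^m\sigma_k(v)e'_k+\tau^2\gamma\sum_{i=0}^pc_i(v_i),\qquad\phi_v=\frac1W\Big(e_0+\sum_{k=1}^m\lambda_k(v)e_k\Big)+\psi_v.$$

The class is the Minkowski sum

$$\mathcal F=\operatorname{conv}\{0,e_0,\dots,e_m\}+\operatorname{conv}\{\psi_v:v\text{ a path}\}.$$

It contains every $\phi_v$, because $W=1+\|\lambda(v)\|_1$. By orthogonality, $Q=\|\phi_v\|^2$ is the same for all paths. Set $\epsilon_k=\frac14+\beta Q$ for the fixed tasks and $\epsilon_k=\frac14+\beta(Q+2\tau^2\gamma)$ for the others. Neither $\mathcal F$ nor $\epsilon$ depends on the input of the pointer problem.

**Step 1: Capacity.** By (6), $\|\sigma(v)\|_1\le3/7+2p\gamma<1$. Every $\phi\in\mathcal F$ is thus bounded by $\tau$ on $U\cup S$ and by $\tau^2\gamma$ elsewhere. Consequently,

$$\sum_{x\in\mathcal X}\phi(x)^2\le4m\tau^2+12(p+1)D_1\tau^4\gamma^2\le\frac m2+\frac d2\le d.$$

So $\mathcal F$ consists of linear predictors of norm at most $\sqrt d$ on one-hot features, and Cauchy–Schwarz gives (2). The loss $(\hat y-y)^2/4$ satisfies the rest of Assumption 1.

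**Step 2: Feasibility.** From now on, let $v=(z_0,a_{k_1},\dots,a_{k_p})$ be the true path. Write $\lambda=\lambda(v)$ and $\sigma=\sigma(v)$. Direct computation gives

$$\tau^{-2}\langle\phi_v,f_k\rangle=\begin{cases}0,&k\text{ a fixed task},\\-2\gamma+\gamma=-\gamma,&k=k_i,\\\gamma\langle c_i(v_i),c_i(a_k)\rangle\ge-\gamma,&k\in\mathcal G_i\setminus\{k_i\}.\end{cases}$$

By (7), $\phi_v$ is feasible, and every constraint with $\lambda_k>0$ is tight.

The predictor $\phi_v-e_0/W$ also belongs to $\mathcal F$. It has smaller norm than $\phi_v$ and the same inner products with $f_1,\dots,f_m$. It is therefore strictly feasible.

**Step 3: The true path minimizes the Lagrangian.** Put $F=f_0+\sum_k\lambda_kf_k$. Up to an additive constant, the Lagrangian at $\lambda$ is $\beta W\|\phi-F/W\|^2$. Since $\phi_v=F/W$ on $U$, it suffices to show that

$$\Gamma:=\tau^{-2}\langle F-W\phi_v,\ \psi_v-\psi_{v'}\rangle\ge0$$

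for every path $v'\ne v$. Let $j$ be the first index with $v'_j\ne v_j$.

On $C_i$ we have $F=w_ic_i(v_i)$. This block contributes

$$\gamma\,(w_i-W\tau^2\gamma)\big(1-\langle c_i(v_i),c_i(v'_i)\rangle\big)$$

to $\Gamma$. By (6), $w_i-W\tau^2\gamma\ge w_i/2$. All these contributions are thus nonnegative, and that of $C_j$ is at least $w_j\gamma/4$.

Block $S$ contributes

$$\sum_{k=1}^m\big(\lambda_k+W\sigma_k-\mathbf 1[k=k_1]\big)\big(\sigma_k(v')-\sigma_k\big).$$

The first factor vanishes outside the support of $\lambda$. On that support, $\sigma_k(v')$ is either $\sigma_k$ or $0$. Moreover, $W\sigma_{k_i}=w_i+2W\gamma\le2w_i$. We can therefore bound the terms as follows.

- The term $k=k_1$ is nonnegative, since its first factor is at most $3w_1-1<0$.
- For $i\ge2$, the term $k=k_i$ is at least $-6w_i^2$. It vanishes if $k_i(v')=k_i$, which holds whenever $i\le j$ or $G=1$.
- The terms in $O_{o(v)}$ sum to at least $-2r^2$.

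In the flat case, this gives $\Gamma\ge w_j\gamma/4-2r^2\ge0$.

In the cascade case, put $j'=\max\{j,1\}$ and recall that $r=w_{p+1}$. Counting $O_{o(v)}$ once, there are at most $p$ negative contributions. Each has magnitude at most $6w_{j'+1}^2=6\kappa w_{j'}\le6\kappa w_j$. Hence

$$\Gamma\ge w_j\gamma/4-6p\kappa w_j=0.$$

Steps 2 and 3 give $g(\lambda)=L_0(\phi_v)$ with $\phi_v$ feasible. By weak duality, $\phi_v$ and $\lambda(v)$ are primal and dual optimal.

**Step 4: Curvature and uniqueness.** The two summands of $\mathcal F$ have disjoint supports, so the minimization defining $g$ separates. For every $\nu\in\mathbb R^m_+$, the unconstrained minimizer on $U$ is $(e_0+\sum_k\nu_ke_k)/(1+\sum_k\nu_k)$. It lies in the first summand. Therefore

$$g(\nu)=-\beta\tau^2q(\nu)+(\text{a concave function of }\nu),\qquad q(\nu)=\frac{1+\|\nu\|_2^2}{1+\sum_k\nu_k}.$$

For a direction $u$, put $t=\sum_ku_k/(1+\sum_k\nu_k)$. For $\nu\in\Lambda$, differentiation gives

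$$u^\top\nabla^2q(\nu)\,u=\frac{2\big(t^2+\|u-t\nu\|_2^2\big)}{1+\sum_k\nu_k}\ge\frac{\|u\|_2^2}2,$$

where we used $\|u\|_2\le\|u-t\nu\|_2+|t|$. Thus $g$ is strongly concave on $\Lambda$ with constant $\beta\tau^2/2=\mu$.

We have $\|\lambda(v)\|_1=W-1\in[1/4,3/4]$. A second maximizer in $\mathbb R^m_+$ would produce a nontrivial segment of maximizers inside $\Lambda$, which strong concavity excludes. So $\lambda^\star=\lambda(v)$, and Assumption 2 holds. Since $o(v)=z_p$, property 2 follows.

Finally, the constraint gradients are $2\beta(\phi_v-f_k)$. With $t=\sum_ku_k/W$, the restriction of $\sum_ku_k(f_k-\phi_v)$ to $U$ has squared norm

$$\tau^2\big(t^2+\|u-t\lambda\|_2^2\big)\ge\tau^2\|u\|_2^2/2.$$

The gradients are thus linearly independent, which completes property 3. ∎

### A.5 Proof of Theorems 1 and 2

**Upper bounds.** Apply Proposition 1 with $N$ a sufficiently large multiple of $\mathsf M_p(\omega)$. This proves the upper bound of Theorem 1.

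If $\|\lambda^\star\|_1\ge1/4$ and $\hat\lambda\ne0$, then

$$\|\pi(\hat\lambda)-\pi(\lambda^\star)\|_1\le\frac{2\|\hat\lambda-\lambda^\star\|_1}{\|\lambda^\star\|_1}\le8\sqrt m\,\|\hat\lambda-\lambda^\star\|_2.$$

Euclidean accuracy $\omega/(8\sqrt m)$ forces $\hat\lambda\ne0$, and so it proves the upper bound of Theorem 2.

**Lower bounds.** Take $c_p\le c/3$, with $c$ from Proposition 3. For Theorem 1, apply that proposition with $s=1$ and $r=3\omega$. For Theorem 2, apply it with $s=\lfloor m/4\rfloor$ and $r=3\omega/\sqrt s$.

In both settings, the target vector has mass at least $3\omega$ on $O_{z_p}$ and no mass on $O_{1-z_p}$. An estimate of the required accuracy gives each of these masses within $\omega$. For Theorem 1, $\ell_\infty$ accuracy is enough. Comparing the two estimated masses reveals $z_p$.

Suppose a learner with memory $B$ succeeds with probability at least $2/3$ on every instance. Draw the input of the pointer problem uniformly. By averaging, we can fix the learner's random string so that it still succeeds with probability at least $2/3$.

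Player $i\ge1$ now runs the learner through $\mathcal G_i$ and broadcasts its memory. Player $0$ runs it on the current task and broadcasts its memory, or its answer in the last pass. The learner's behavior on the fixed tasks is determined by the transcript. This is a protocol of the form considered in Proposition 2.

Given the earlier transcript, a message of player $i\ge1$ is specified by three things: the $B$ bits, the subset of incoming samples that is retained, and the multiset of inserted samples. There are $J=2G|\mathcal X|\lesssim GD$ tagged samples that can be inserted during $\mathcal G_i$. The message therefore has at most $2^{2B}\binom{J+B}B$ possible values, and we may take

$$I=2B+B\log_2\big(e(1+J/B)\big).$$

If $B$ is at most a sufficiently small multiple of $GD$, depending only on $p$, then $I\le GD/(40p^2)$. This contradicts Proposition 2. Hence $B\gtrsim GD$.

The cascade instances give $B\gtrsim d\mu^{-2}m\,r^{-\theta_p}$, and the flat instances give $B\gtrsim d\mu^{-2}r^{-4}$. Together they give $B\gtrsim\mathsf M_p(r)$. Since $r\asymp\omega$ in Theorem 1 and $r\asymp\omega/\sqrt m$ in Theorem 2, both lower bounds follow. ∎
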